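\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Long-run learning rates of Backtracking GD]{The long-run learning rates of Backtracking gradient descent, with applications to saddle points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Truong and Nguyen observed that when Backtracking gradient descent converges on a $C^2$ function, its learning rates stay in a finite set. We ask how many of them survive in the long run, and in which order they are used. Let $\alpha$ be Armijo's constant, $\beta$ the backtracking factor and $\delta_0$ the first trial rate. Our main result is the following.

{\bf Theorem.} Assume $0<\alpha\le 2\beta-1-\beta^3$, which is possible exactly when $(\sqrt5-1)/2<\beta<1$. Let $f:\mathbb R^m\to\mathbb R$ be a $C^2$ function with at most countably many critical points, and let $\delta_0$ avoid a certain countable set. (1) Every convergent run eventually uses at most two learning rates, whatever the dimension and the condition number. (2) If it uses two, they alternate in an asymptotically Sturmian pattern with an explicit irrational frequency. (3) From almost every initial point, the limit is not a strict saddle.

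More generally, for small $\alpha$ the surviving rates lie among $N$ consecutive trial values as soon as $\beta+\dots+\beta^N>1$, and this condition is sharp. Part (3) proves a form of the saddle point conjecture of Truong and Nguyen, with no modification of the algorithm. We also obtain the exact asymptotic rate of convergence.
\end{abstract}

\maketitle

\section{Introduction}

Consider a $C^1$ cost function $f:\mathbb R^m\to\mathbb R$. Gradient descent (GD) constructs from a point $z_0$ the sequence
\begin{equation}\label{GD}
z_{n+1}=z_n-\sigma_n\nabla f(z_n),
\end{equation}
where the numbers $\sigma_n>0$ are the learning rates. In Standard GD they are all equal. In Backtracking GD one fixes $\delta_0>0$ and $0<\alpha,\beta<1$, and forms the set of {\bf trial rates} $\Delta=\{\beta^k\delta_0:k\ge0\}$. Then $\sigma_n$ is the largest $\sigma\in\Delta$ satisfying Armijo's condition \cite{armijo}:
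\begin{equation}\label{Armijo}
f(z_n-\sigma\nabla f(z_n))-f(z_n)\le-\alpha\sigma\|\nabla f(z_n)\|^2 .
\end{equation}

Truong and Nguyen \cite[Theorem 2.1]{TN} proved that if $f$ has at most countably many critical points, then Backtracking GD either tends to infinity or converges to a critical point. They noted that the $\sigma_n$ then lie in a finite set, provided $f$ is $C^2$ near the limit. From this they argued heuristically that the method ends up behaving like a combination of finitely many Standard GD processes \cite[Subsection 2.4]{TN}. The heuristic motivates their Two-way Backtracking GD, which starts each search from the previous learning rate. It is also their suggested route to the conjecture that saddle points are almost surely avoided \cite[Section 5]{TN}.

Finiteness alone says little. At a minimum with condition number $\kappa$, the usual estimates bound $\limsup\sigma_n/\liminf\sigma_n$ only by $\kappa/\beta$. Moreover, even two learning rates can be arranged in uncountably many sequences, each with its own stable set at a saddle point. This leads to our question:

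\begin{quote}
{\it How many learning rates does Backtracking GD use in the long run, and in which order?}
\end{quote}

We study it for small $\alpha$, which is the regime used in practice. For instance, \cite{TN} recommends $\alpha=10^{-4}$ and $\beta$ between $0.5$ and $0.95$.

Section 2 states the results and compares them with earlier work. Section 3 contains the proofs and the examples showing sharpness. Section 4 lists some remaining questions.

\section{Statement of the results and comparison to previous work}

\subsection{Main theoretical results}

We call a sequence \eqref{GD} a {\bf run} if, for each $n$, the rate $\sigma_n\in\Delta$ satisfies \eqref{Armijo}, and either $\sigma_n=\delta_0$ or $\sigma_n/\beta$ violates \eqref{Armijo}. Backtracking GD and Two-way Backtracking GD both produce runs. For a run converging to a point $z_\infty$ near which $f$ is $C^2$, we write $H=\nabla^2f(z_\infty)$. This matrix may be singular or indefinite.

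{\bf Non-resonance.} We say that $\delta_0$ is non-resonant for $H$ if the following hold for every $\sigma\in\Delta$. First, $\sigma\lambda\notin\{1,2(1-\alpha)\}$ for each eigenvalue $\lambda$ of $H$. Second,
\begin{equation}\label{NR}
|1-\sigma\lambda|^i\,|1-\beta\sigma\lambda|^j\neq|1-\sigma\lambda'|^i\,|1-\beta\sigma\lambda'|^j
\end{equation}
for all eigenvalues $\lambda\ne\lambda'$ and all integers $i,j\ge0$, not both zero. In particular $\sigma(\lambda+\lambda')\ne2$. The squares of the two sides of \eqref{NR} are polynomials in $\sigma$ with different derivatives at $0$. Hence only countably many $\delta_0$ are resonant for a given $H$.

For $1/2<\beta<1$, let $N=N(\beta)$ be the least integer with
\[
\beta+\beta^2+\dots+\beta^N>1,\qquad\text{equivalently}\qquad 2\beta-1-\beta^{N+1}>0 .
\]
Thus $N\ge2$, with equality exactly when $\beta>(\sqrt5-1)/2$.

\begin{theorem}\label{Count}
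For each $1/2<\beta<1$ there is $\alpha_0>0$, depending only on $\beta$, such that the following holds for $0<\alpha\le\alpha_0$. Consider a run converging to a point near which $f$ is $C^2$. If $N=2$, assume that $\delta_0$ is non-resonant for $H$. Then
\[
\limsup_{n\to\infty}\sigma_n\le\beta^{1-N}\liminf_{n\to\infty}\sigma_n ,
\]
and so at most $N$ learning rates occur infinitely often. When $N=2$ one can take $\alpha_0=2\beta-1-\beta^3$.
\end{theorem}

The bound involves neither the dimension nor the spectrum of $H$. It is optimal for every $\beta$.

\begin{theorem}\label{Sharp}
Let $\delta_0>0$, and assume one of the following:

1) $1/2<\beta<1$, $\alpha$ is small enough, and $k=N-1$;

2) $\beta\le1/2$, $\alpha<1/2$, and $k\ge2$ is arbitrary.

Then there is a positive definite quadratic form on $\mathbb R^2$ for which every run starting off the coordinate axes has $\limsup\sigma_n=\beta^{-k}\liminf\sigma_n$.
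\end{theorem}

For the next two results we assume
\begin{equation}\label{Range}
0<\alpha\le2\beta-1-\beta^3 .
\end{equation}
For example, \eqref{Range} holds for $\alpha=10^{-4}$ and $0.62\le\beta\le0.999$, and for $\alpha=0.05$ and $0.7\le\beta\le0.9$.

{\bf Sturmian blocks.} Let $p\in(0,1)$ be irrational. A Sturmian block of slope $p$ and length $M$ is a word
\[
\big(\lfloor w+(j+1)p\rfloor-\lfloor w+jp\rfloor\big)_{0\le j<M}\in\{0,1\}^M,\qquad w\in\mathbb R .
\]
There are $M+1$ such words, one for each arc into which the points $0,-p,\dots,-Mp$ cut $\mathbb R/\mathbb Z$; see \cite{MH}. In each of them the number of ones differs from $Mp$ by less than $1$.

\begin{theorem}\label{Order}
Assume \eqref{Range}. Consider a run converging to a point near which $f$ is $C^2$, with $\delta_0$ non-resonant for $H$ and $\nabla f(z_n)\ne0$ for all $n$. Then one of the following holds.

1) The rate $\sigma_n$ is eventually a constant $\delta$. Putting $\rho(\lambda)=|1-\delta\lambda|$, we have $\|\nabla f(z_n)\|^{1/n}\to\rho(b)$ for some eigenvalue $b\ge0$ of $H$.

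2) There is $\delta\in\Delta$ such that $\sigma_n=\delta\beta^{-\omega_n}$ with $\omega_n\in\{0,1\}$ for large $n$, and there are eigenvalues $0\le a<b$ of $H$ with $\delta<2/(a+b)<\delta/\beta$, having the following properties. Define $p\in(0,1)$ by
\[
\rho(a)=\rho(b),\qquad\text{where}\quad\rho(\lambda)=|1-\delta\lambda|^{1-p}\,|1-\delta\lambda/\beta|^{p}.
\]
Then $p$ is irrational, and the finite words occurring infinitely often in $\{\omega_n\}$ are exactly the Sturmian blocks of slope $p$. In particular, the larger rate has frequency $p$ and $\{\sigma_n\}$ is not eventually periodic. Moreover $\|\nabla f(z_n)\|^{1/n}\to\rho(b)$.
\end{theorem}

\subsection{Saddle points and the rate of convergence}

By Theorem \ref{Order}, a run eventually uses at most $M+1$ patterns of length $M$. This is what allows us to describe almost every run.

\begin{theorem}\label{AE}
Assume \eqref{Range}, and let $f:\mathbb R^m\to\mathbb R$ be a $C^2$ function with at most countably many critical points. For all but countably many $\delta_0$, and for Lebesgue almost every $z_0$, each convergent run starting from $z_0$ has the following properties.

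1) The Hessian $H$ at the limit has no negative eigenvalue.

2) Let $\mu\ge0$ and $L$ be the smallest and largest eigenvalues of $H$. Suppose that $L>0$, $L\ge5\mu$ and $\delta_0>2/(L+\mu)$. Let $\delta$ be the largest trial rate below $2/(L+\mu)$, and suppose that $\delta L/\beta>2(1-\alpha)$. Then alternative 2) of Theorem \ref{Order} holds with this $\delta$ and with $(a,b)=(\mu,L)$. If $\mu>0$, then
\begin{equation}\label{Beat}
\lim_{n\to\infty}\|\nabla f(z_n)\|^{1/n}=(1-\delta\mu)^{1-p}(1-\delta\mu/\beta)^p<\frac{L-\mu}{L+\mu}.
\end{equation}
If $\mu=0$, then the mean learning rate $\bar\sigma=(1-p)\delta+p\delta/\beta$ exceeds $2/L$.
\end{theorem}

\begin{remark}
1) Together with \cite[Theorem 2.1]{TN}, part 1) shows that from almost every $z_0$, Backtracking GD either tends to infinity or converges to a critical point with positive semidefinite Hessian. For a Morse function, such a point is a local minimum. This is the conclusion of \cite[Conjecture 5.1]{TN}, under the hypotheses above.

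Some values of $\delta_0$ must be excluded. The function in \cite[Remark 6]{MB} has a saddle at $0$ with $f(0)=0$, and equals $\|z\|^2/2$ for $\|z\|>2$. With $\delta_0=1$ and $\alpha\le1/2$, Backtracking GD sends every such $z$ to the saddle in one step.

2) The condition $\delta L/\beta>2(1-\alpha)$ is automatic if $\alpha\ge\mu/(L+\mu)$. Otherwise it can fail only when a trial rate lies between $2/(L+\mu)$ and $2/L$.

3) The right side of \eqref{Beat} is the rate of Standard GD with the best possible learning rate. The gain is strict, though it may be small. For $\beta=0.8$, $\delta=0.4096$, $\mu=0.1$ and $L=4.4$, the formulas give $p\approx0.391$ and the rate $0.9550$, against $0.9556$.

4) Under the hypotheses of Theorem \ref{Count}, Two-way Backtracking GD eventually tests \eqref{Armijo} at most $N+1$ times per iteration, however large $\delta_0$ and $\kappa$ are. By Theorem \ref{Sharp}, the underlying bound on the learning rates has no analogue for $\beta=1/2$.
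\end{remark}

\subsection{Comparison to previous work}

The closest study of the learning rates themselves is \cite{TN2}. It shows that rates satisfying \eqref{Armijo} remain bounded, even without the cap $\delta_0$, when the limit is non-degenerate. Mu\c{s}at and Boumal \cite{MB} remark that the standard backtracking rates do not appear to become constant or periodic. Theorems \ref{Order} and \ref{AE} confirm this under \eqref{Range}, and say what happens instead.

For exact line search on a quadratic, Akaike \cite{akaike} showed that the gradients asymptotically zigzag in a plane. See \cite{forsythe,HPWZ,yu} for extensions and refinements. The idea of viewing the normalised gradient as a probability distribution on the spectrum is Akaike's, and we use it throughout. In those works the step depends continuously on the distribution. Here it is discontinuous, and $f$ is only $C^2$. Directional alignment for a constant learning rate is studied in \cite{BBMS}.

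Avoidance of strict saddles is known for Standard GD \cite{LSJR,PP}, for classes of learning rates fixed in advance \cite{MB2}, and for modified line searches \cite{truong,MB}. The closest result is \cite[Theorem 1]{MB}. It allows all $\alpha,\beta$ and arbitrary critical sets, but it forbids the learning rate to increase once the gradient is small, which forces the rate to become constant. Theorem \ref{AE} restricts the parameters and the critical set, and treats the original algorithm. Our passage from a local to a global null set follows \cite{MB}. The local step combines the classical invariant cone argument with the count of Sturmian blocks.

\section{Proofs of the main results and examples}

\subsection{Notation and lemmas}

Put $c=2(1-\alpha)$. Fix a run converging to a point $z_\infty$ near which $f$ is $C^2$, and write $g_n=\nabla f(z_n)$ and $t_n=1/\sigma_n$. If some $g_n$ vanishes, the learning rate equals $\delta_0$ from then on. So we assume $g_n\neq0$ for all $n$.

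Since $\nabla f$ is Lipschitz near $z_\infty$, all $\sigma$ below a fixed positive number satisfy \eqref{Armijo} for large $n$. Hence $\inf\sigma_n>0$, the $t_n$ take finitely many values, and $g_n\to0$. After discarding finitely many terms, each value of $t_n$ is taken infinitely often. Because these values are finitely many, a strict inequality that involves only $t_n$ and the eigenvalues of $H$ holds with a uniform margin.

Let $\Pi_\lambda$ be the orthogonal projection onto the $\lambda$-eigenspace of $H$, and put
\[
P_n(\lambda)=\frac{\|\Pi_\lambda g_n\|^2}{\|g_n\|^2},\qquad R_n=\sum_\lambda\lambda P_n(\lambda).
\]
By Taylor's formula, \eqref{Armijo} reads $\sigma(R_n+o(1))\le c$, uniformly for $\sigma\le\delta_0$. Therefore
\begin{equation}\label{Window}
R_n\le ct_n+o(1),\qquad\text{and}\qquad R_n\ge c\beta t_n-o(1)\ \text{ if }\sigma_n\ne\delta_0 .
\end{equation}
Also $g_{n+1}=(I-\sigma_nH)g_n+o(\|g_n\|)$, so
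\begin{equation}\label{Step}
\|\Pi_\lambda g_{n+1}\|^2=\big[(1-\sigma_n\lambda)^2P_n(\lambda)+o(1)\big]\,\|g_n\|^2 .
\end{equation}

Call an eigenvalue $\lambda$ {\bf active} if $\limsup P_n(\lambda)>0$. The total weight of the active eigenvalues tends to $1$. Let $a$ and $b$ be the smallest and largest active eigenvalues, and let $t$ be the largest value of $t_n$.

The errors in \eqref{Step} need not be summable, so a component of the gradient could in principle disappear and return many times. The first two lemmas are our tools for excluding this.

\begin{lemma}\label{Persist}
Let $\ell$ be an active eigenvalue different from all $t_n$. Put
\[
x_n(\lambda)=\frac{P_n(\lambda)}{P_n(\ell)},\qquad m_n(\lambda)=\Big(\frac{\lambda-t_n}{\ell-t_n}\Big)^2 .
\]
Suppose that for some constants $K_\lambda>0$, $0<\theta<1$ and $C\ge0$,
\begin{equation}\label{Lyap}
\sum K_\lambda m_n(\lambda)P_n(\lambda)\le\theta\sum K_\lambda P_n(\lambda)+CP_n(\ell)+o(1),
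\end{equation}
where the sums are over the active $\lambda\ne\ell$. Then $\liminf P_n(\ell)>0$, and
\begin{equation}\label{Ratio}
x_{n+1}(\lambda)=m_n(\lambda)x_n(\lambda)+o(1),\qquad
\frac{\|\Pi_\ell g_{n+1}\|}{\|\Pi_\ell g_n\|}=|1-\sigma_n\ell|+o(1).
\end{equation}
In particular, no active $\lambda$ has $m_n(\lambda)<1$ for all $n$.
\end{lemma}

\begin{proof}
Let $Y_n=\sum K_\lambda x_n(\lambda)$, with $Y_n=\infty$ if $P_n(\ell)=0$. As $\ell$ is active, there is $B>(C+1)/(1-\theta)$ such that $Y_n\le B$ infinitely often. For large $n$, the inequality $Y_n\le B$ bounds $P_n(\ell)$ below by a positive constant. For such $n$, \eqref{Step} and \eqref{Lyap} give $Y_{n+1}\le\theta Y_n+C+o(1)\le B$. Hence $Y_n\le B$ for all large $n$, and \eqref{Ratio} follows from \eqref{Step}. If $m_n(\lambda)<1$ for all $n$, then \eqref{Ratio} gives $x_n(\lambda)\to0$.
\end{proof}

Taking $K_\lambda=1$ and $C=0$ gives the following special case.

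\medskip
{\bf (D)} {\it If an active $\ell$, different from all $t_n$, satisfies $|\ell-t_n|>|\lambda-t_n|$ for all $n$ and all active $\lambda\neq\ell$, then $\ell$ is the only active eigenvalue.}

\begin{lemma}\label{Two}
Let $X_n,Y_n\ge0$ be bounded, let $m_n$ be bounded with $m_-=\inf m_n>0$, and let $0<\theta<1$. Assume that
\[
X_{n+1}=m_nX_n+o(1),\qquad Y_{n+1}\le\theta m_nY_n+o(1).
\]
Assume also that there are $\eta>0$ and $m_*>1$ such that, for large $n$, $X_n+Y_n<\eta$ implies $m_n\ge m_*$. If $\limsup X_n>0$, then $\liminf X_n>0$ and $Y_n\to0$.
\end{lemma}

\begin{proof}
Choose $K>0$ and $0<\epsilon<m_-\eta/(1+K)$ so that the two inequalities $X_n\ge\epsilon$ and $Y_n\le KX_n$ hold together infinitely often. Suppose they hold at a large $n$. Then either $m_n\ge m_*$ or $X_n\ge\eta/(1+K)$, and in both cases $X_{n+1}\ge\epsilon$. Moreover
\[
Y_{n+1}/X_{n+1}\le\theta\,Y_n/X_n+o(1)\le K .
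\]
So both inequalities hold for all large $n$, and the last display gives $Y_n/X_n\to0$.
\end{proof}

\begin{lemma}\label{Nonneg}
We have $a\ge0$.
\end{lemma}

\begin{proof}
Suppose $a<0$. All sums below are over active eigenvalues. From $\sigma_nR_n\le2+o(1)$ we get
\begin{align*}
\sum_{\lambda>0}\frac{(1-\sigma_n\lambda)^2-1}{\lambda}P_n(\lambda)
&=\sigma_n\sum_{\lambda>0}(\sigma_n\lambda-2)P_n(\lambda)\\
&\le\delta_0(2+\delta_0|a|)\sum_{\lambda\le0}P_n(\lambda)+o(1).
\end{align*}
Take $\ell=a$. Then $(1-\sigma_na)^2>1$, and $m_n(\lambda)<1$ for $a<\lambda\le0$. So \eqref{Lyap} holds with $K_\lambda=1/\lambda$ for $\lambda>0$, and with $K_\lambda$ a large constant for $a<\lambda\le0$. By \eqref{Ratio}, $\|\Pi_ag_n\|$ grows geometrically. This contradicts $g_n\to0$.
\end{proof}

From now on we assume $c\beta>1$. If $t>1/\delta_0$, then \eqref{Window} gives
\begin{equation}\label{Top}
b\ge c\beta t>t .
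\end{equation}

\begin{lemma}\label{TopPersist}
If $t>1/\delta_0$ and $a+b>2/\delta_0$, then Lemma \ref{Persist} applies with $\ell=b$, and all other active eigenvalues lie in $[0,2t-b]$.
\end{lemma}

\begin{proof}
Let $\lambda_1<\dots<\lambda_d=b$ be the active eigenvalues. There are $C_1$ and $\theta_1<1$ such that, for $i<d$, we have $m_n(\lambda_i)\le C_1$ always, and $m_n(\lambda_i)\le\theta_1$ whenever $\lambda_i>t_n$ or $\sigma_n=\delta_0$. The last case uses $a+b>2/\delta_0$. Take $K_{\lambda_i}=K^i$ with $K>1$. Then \eqref{Lyap} is clear when $\sigma_n=\delta_0$.

If $\sigma_n\neq\delta_0$ and $n$ is large, then \eqref{Window} and $c\beta>1$ provide an index $j$ with $\lambda_j>t_n$ and $P_n(\lambda_j)\ge\eta$, where $\eta>0$ is a constant. If $j<d$, then
\[
\sum_{i<j}K^im_n(\lambda_i)P_n(\lambda_i)\le C_1K^{j-1}\le\frac{C_1}{K\eta}K^jP_n(\lambda_j).
\]
So \eqref{Lyap} holds with $\theta=\theta_1+C_1/(K\eta)$, which is less than $1$ for large $K$. If $j=d$, then \eqref{Lyap} holds with $C=C_1K^d/\eta$.

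Finally, $m_n(\lambda)<1$ for all $n$ if $2t-b<\lambda<b$, so no such $\lambda$ is active.
\end{proof}

In the situation of Lemma \ref{TopPersist}, the quantities $x_n$ and $m_n$ always refer to $\ell=b$. We call the active eigenvalues other than $b$ {\bf low}. They are smaller than $t$, and unlabelled sums will run over them. For each fixed $s$,
\begin{equation}\label{Level}
\frac{R_n-s}{P_n(b)}=b-s-\sum(s-\lambda)x_n(\lambda)+o(1).
\end{equation}
For $0<s<b$ put
\[
Q_n(s)=\frac1{b-s}\sum(s-\lambda)_+\,x_n(\lambda),
\]
which is non-decreasing in $s$. By \eqref{Window} and \eqref{Level}, if $c\tau<b$ then
\begin{equation}\label{Barrier}
\limsup Q_n(c\tau)<1\quad\Longrightarrow\quad t_n>\tau\text{ for all large }n .
\end{equation}

For $k\ge2$ and $y\ge c\beta$ define
\[
F_k(y)=\frac{\beta^{k-1}(y-c\beta)}{(y-1)^2(y-c\beta^k)},\qquad h_k(y)=(y-1)^2+c\beta^k(2-y)-\beta^{k-1}.
\]
The denominator of $F_k$ minus its numerator equals $y\,h_k(y)$, and
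\begin{equation}\label{Min}
\min_{y\in\mathbb R}h_k(y)=\beta^{k-1}\Big(c\beta-1-\frac{c^2}4\beta^{k+1}\Big).
\end{equation}
For $c=2$ the bracket is $2\beta-1-\beta^{k+1}$. This is the origin of $N(\beta)$.

\begin{lemma}\label{Key}
In the situation of Lemma \ref{TopPersist}, let $\tau>1/\delta_0$ and $k\ge2$. Along the indices with $t_n=\tau$,
\[
Q_{n+1}(c\beta^k\tau)\le F_k(b/\tau)+\frac{\beta^{k-1}\tau^2\,E_n(\tau)}{(b-\tau)^2(b-c\beta^k\tau)}+o(1),
\]
where $E_n(\tau)=\sum(\lambda-c\beta\tau)_+\,x_n(\lambda)$. Moreover $E_n(t)=0$.
\end{lemma}

\begin{proof}
By \eqref{Window} and \eqref{Level},
\begin{equation}\label{Reject}
\sum(c\beta\tau-\lambda)_+\,x_n(\lambda)\le b-c\beta\tau+E_n(\tau)+o(1).
\end{equation}
For $0\le\lambda\le c\beta^k\tau$ we have $(\lambda-\tau)^2\le\tau^2$ and $c\beta^k\tau-\lambda\le\beta^{k-1}(c\beta\tau-\lambda)$. Combining these with \eqref{Ratio} and \eqref{Reject} gives the estimate. Low eigenvalues are smaller than $t<c\beta t$, so $E_n(t)=0$.
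\end{proof}

\subsection{The number of learning rates}

\begin{proof}[Proof of Theorem \ref{Count}]
For small $\alpha$ we have
\begin{equation}\label{C1}
c\beta-1>\frac{c^2}4\beta^{N+1},\qquad c>2\beta .
\end{equation}
When $N=2$ we also need
\begin{equation}\label{C2}
1-\beta+2\alpha\beta\le\beta^2,\qquad4\alpha<\beta .
\end{equation}
Let us check all four inequalities for $N=2$ and $\alpha\le D$, where
\[
D=2\beta-1-\beta^3=(1-\beta)(\beta^2+\beta-1)<0.09 .
\]
The first reads $D>\alpha[2\beta(1-\beta^2)+\alpha\beta^3]$, and the bracket is less than $0.86$. The second follows from $D<1-\beta$, the third from $2\beta(1-\beta)<1$, and the fourth from $\beta>0.6$.

By \eqref{Min} and \eqref{C1}, we have $F_N<1$ on $[c\beta,\infty)$. We may assume $t>1/\delta_0$, since otherwise $\sigma_n$ is constant. Put $u=\beta t\ge1/\delta_0$. We will use the following fact: if a bounded sequence satisfies $0\le Q_{n+1}\le\max\{\theta Q_n,F\}+o(1)$ with $0<\theta<1$ and $F\ge0$, then $\limsup Q_n\le F$.

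\medskip
{\bf Case 1: $a+b>2u$.} Lemma \ref{TopPersist} applies. Let $Q_n=Q_n(c\beta^Nt)$. If $t_n\le u$, then $m_n(\lambda)<1$ for all low $\lambda$, so $Q_{n+1}\le\theta Q_n+o(1)$ with $\theta<1$. If $t_n=t$, then $Q_{n+1}\le F_N(b/t)+o(1)$ by Lemma \ref{Key}. Hence $\limsup Q_n<1$. By \eqref{Barrier}, $t_n\ge\beta^{N-1}t$ for large $n$, as required.

\medskip
{\bf Case 2: $a+b\le2u$.} Multiplying $f$ by a positive constant and dividing $\delta_0$ by it, we may assume $u=1$. Then $t=1/\beta$, and $c\le b\le2$ by \eqref{Top} and Lemma \ref{Nonneg}.

{\it Step 1: $t_n\ge\beta$ for large $n$.} This is trivial unless $1/\delta_0\le\beta$. In that case $b\ge c>2\beta\ge2/\delta_0$, so Lemma \ref{TopPersist} applies. Let $Q_n=Q_n(c\beta^2)$. By \eqref{Barrier}, it suffices to prove $\limsup Q_n<1$.

If $t_n\le\beta$, then $b>2t_n$, so $Q_{n+1}\le\theta Q_n+o(1)$ with $\theta<1$. For the two remaining values, Lemma \ref{Key} gives
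\begin{align*}
t_n=t:&\quad Q_{n+1}\le Q_{n+1}(c\beta^2t)\le F_2(\beta b)+o(1),\\
t_n=1:&\quad Q_{n+1}\le F_2(b)+\frac{\beta E_n(1)}{(b-1)^2(b-c\beta^2)}+o(1).
\end{align*}

Suppose $N=2$. The first inequality in \eqref{C2} implies $2/\beta-c\le c\beta$. Low eigenvalues are at most $2t-b\le2/\beta-c$, so $E_n(1)=0$. Since $F_2<1$, we obtain $\limsup Q_n<1$.

Suppose $N\ge3$. The constants in $O(\cdot)$ below depend only on $\beta$. Since $c\le b\le2$,
\[
F_2(\beta b)=O(\alpha),\qquad F_2(b)=\frac{\beta}{1+\beta}+O(\alpha).
\]
Let $Z_n$ be the sum of $x_n(\lambda)$ over the low $\lambda>c\beta$. These eigenvalues lie in $(1,b)$, so $Z_{n+1}\le\theta Z_n+o(1)$ with $\theta<1$ when $t_n\le1$. When $t_n=t$, \eqref{Reject} gives $(c-t)Z_n\le2\alpha+o(1)$. As $m_n(\lambda)\le t^2/(c-t)^2$, this yields $Z_{n+1}\le O(\alpha)+o(1)$. Therefore $\limsup E_n(1)\le t\limsup Z_n=O(\alpha)$. So $\limsup Q_n<1$ once $\alpha$ is small in terms of $\beta$.

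Step 1 says that $t_n\ge\beta^2t$ for large $n$. This completes the proof for $N\ge3$.

{\it Step 2: if $N=2$ and $\delta_0$ is non-resonant, Case 2 cannot occur.} Since $b>1$ and $a+b\le2$, we have $a\ne b$. Non-resonance then gives $a+b<2$, and so $a<2\alpha<\beta$. If $t_n\ge1$ for all $n$, then (D) with $\ell=a$ contradicts $a\neq b$. Hence $t_n=\beta$ infinitely often, and Lemma \ref{TopPersist} applies as in Step 1.

Every low $\lambda>a$ satisfies
\[
\lambda+a<2/\beta-c+2\alpha\le2\beta\le2t_n
\]
by \eqref{C2}. Thus $m_n(\lambda)<m_n(a)$ for all $n$. Also $m_n(a)>1$ unless $t_n=\beta$. When $t_n=\beta$, \eqref{Window} and \eqref{Level} bound $\sum x_n(\lambda)$ away from $0$, because $b>c\beta$. So Lemma \ref{Two} applies with $X_n=x_n(a)$ and $Y_n=\sum x_n(\lambda)-x_n(a)$. It shows that $a$ is the only low eigenvalue and that $\liminf X_n>0$.

When $t_n=\beta$, we now get $X_n\ge(b-c\beta)/(c\beta-a)-o(1)$. At all other steps $m_n(a)>1$. Consequently
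\[
\liminf X_n\ge\frac{b-c\beta}{c\beta-a}\Big(\frac{\beta-a}{b-\beta}\Big)^2 .
\]
On the other hand $t_n=t$ infinitely often, and then $X_n\le(b-c)/(c-a)+o(1)$. Comparing the two bounds gives
\[
\varphi(a)\le\varphi(b),\qquad\text{where}\quad\varphi(s)=\frac{(s-\beta)^2(s-c)}{s-c\beta}.
\]
The function $\varphi$ increases on $[c,\infty)$, so $\varphi(a)\le\varphi(2-a)$. However, with $q=1-a\in(c\beta-1,1]$, expansion gives
\[
\varphi(1-q)-\varphi(1+q)=\frac{2q(1-\beta)\big[c\beta(\beta-4\alpha)+2\alpha(1-q^2)\big]}{q^2-(c\beta-1)^2}.
\]
This is positive by \eqref{C2}, a contradiction.
\end{proof}

\subsection{The order of the learning rates}

\begin{proof}[Proof of Theorem \ref{Order}]
Suppose first that $\sigma_n=\delta$ for large $n$. By non-resonance, the numbers $|1-\delta\lambda|$ are distinct and non-zero. By (D) there is a single active eigenvalue $b$. Lemma \ref{Nonneg} and \eqref{Ratio} give alternative 1).

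Otherwise, by the previous proof, $t_n$ takes exactly the two values $t$ and $u=\beta t$, we have $a+b>2u$, and Lemma \ref{TopPersist} applies. Put $\delta=1/t$. Let $\omega_n=1$ if $t_n=u$, and $\omega_n=0$ if $t_n=t$. By \eqref{Top} and non-resonance, $b>cu$. By \eqref{Window} and \eqref{Level},
\begin{equation}\label{Switch}
\sum(cu-\lambda)x_n(\lambda)\ \begin{cases}\ge b-cu-o(1)&\text{if }\omega_n=1,\\ \le b-cu+o(1)&\text{if }\omega_n=0.\end{cases}
\end{equation}
In particular low eigenvalues exist. The coefficients $cu-\lambda$ are positive.

For each low $\lambda$, non-resonance gives $2u<\lambda+b<2t$ and $\lambda\ne u$. So $m_n(\lambda)>1$ if $\omega_n=0$, and $0<m_n(\lambda)<1$ if $\omega_n=1$. We can therefore write
\[
m_n(\lambda)=e^{\gamma_\lambda(p_\lambda-\omega_n)},\qquad\gamma_\lambda>0,\quad0<p_\lambda<1 .
\]
Here $p_\lambda$ is the unique value of $p$ for which $\rho(\lambda)=\rho(b)$. It is irrational by \eqref{NR}.

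Let $p=\max p_\lambda$. Let $X_n$ be the sum of $x_n(\lambda)^{1/\gamma_\lambda}$ over the low $\lambda$ with $p_\lambda=p$, and let $Y_n$ be the same sum over the other low $\lambda$. By \eqref{Ratio} and \eqref{Switch}, Lemma \ref{Two} applies with $m_n=e^{p-\omega_n}$. Hence $\liminf X_n>0$, and $p_\lambda=p$ for every low $\lambda$, including $a$.

Consider a word that occurs in $\{\omega_n\}$ at positions $n_k\to\infty$. After passing to a subsequence, $\omega_{n_k+j}\to\bar\omega_j$ and $x_{n_k+j}(\lambda)\to\bar x_j(\lambda)$ for every $j\in\mathbb Z$. Define integers $S_j$ by $S_0=0$ and $S_{j+1}-S_j=\bar\omega_j$. By \eqref{Ratio},
\[
\bar x_j(\lambda)=\bar x_0(\lambda)\,e^{\gamma_\lambda(jp-S_j)} .
\]
Since $X_n$ is eventually bounded away from $0$ and $\infty$, the $\bar x_0(\lambda)$ are not all zero and $jp-S_j$ is bounded on $\mathbb Z$. The increasing function $d\mapsto\sum(cu-\lambda)\bar x_0(\lambda)e^{\gamma_\lambda d}$ takes the value $b-cu$ at a unique point $d_*$. Put $d_j=jp-S_j-d_*$. Then \eqref{Switch} gives
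\[
d_{j+1}=d_j+p-\bar\omega_j,\qquad d_j\ge0\text{ if }\bar\omega_j=1,\qquad d_j\le0\text{ if }\bar\omega_j=0 .
\]

If $d_{j+1}>p$, then $\bar\omega_j=1$ and $d_j=d_{j+1}+1-p$. Repeating this backwards contradicts boundedness. The inequality $d_{j+1}<p-1$ is excluded in the same way. So, with $w=1-p-d_*$,
\[
0\le w+jp-S_j\le1\qquad(j\in\mathbb Z).
\]
As $p$ is irrational, an endpoint is attained for at most one $j$. On any finite range of $j$, a small change of $w$ therefore gives $S_j=\lfloor w+jp\rfloor$. Hence our word is a Sturmian block of slope $p$.

Conversely, every tail of $\{w+jp\}$ is dense modulo $1$. So each Sturmian block of slope $p$ occurs in $\{\bar\omega_j\}$, and hence infinitely often in $\{\omega_n\}$.

All sufficiently late words of length $M$ contain $Mp$ ones, up to an error less than $1$. Thus the ones have frequency $p$. Finally, \eqref{Ratio} and $\liminf P_n(b)>0$ give $\|g_n\|^{1/n}\to\rho(b)$.
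\end{proof}

\subsection{Almost every initial point}

\begin{proof}[Proof of Theorem \ref{AE}]
Let $G_\sigma(z)=z-\sigma\nabla f(z)$. Each $z$ lies in at most $m$ of the closed sets $\{\det DG_\sigma=0\}$, so only countably many of these sets have positive measure. We exclude every $\delta_0$ for which $\Delta$ contains such a $\sigma$, and every $\delta_0$ that is resonant for the Hessian at some critical point. This is a countable set.

For the remaining $\delta_0$, the inverse function theorem shows that each $G_\sigma$ with $\sigma\in\Delta$ pulls null sets back to null sets. There are countably many finite compositions of these maps. So for any null set $\mathcal E$, the initial points of runs that meet $\mathcal E$ form a null set. In particular we may ignore runs that reach a critical point in finitely many steps.

Theorem \ref{Order} assigns to every other convergent run a {\it type} $(z_\infty,\delta,p,b)$. In alternative 1) we set $p=0$ and $\omega_n=0$. There are countably many types. Let $\rho_*$ be the maximum of $\rho(\lambda)$ over all eigenvalues of $H$.

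\medskip
{\it Claim. For each type with $\rho(b)<\rho_*$, there is a null set met by all runs of that type.}

\medskip
Assume $z_\infty=0$. We have $\rho(b)\le1$ and
\begin{equation}\label{Decay}
\limsup\|z_n\|^{1/n}\le\rho(b).
\end{equation}
This is trivial if $\rho(b)=1$, and otherwise it follows from $\|z_n\|\le\delta_0\sum_{k\ge n}\|g_k\|$.

Let $V$ be the sum of the eigenspaces with $\rho(\lambda)=\rho_*$. Choose $r<r'<\rho_*$ with $r$ larger than all the other values $\rho(\lambda)$. Call a word of length $M$ admissible if it is a Sturmian block of slope $p$, or the zero word when $p=0$. For such a word $W$, let $G_W$ be the corresponding composition of $G_\delta$ and $G_{\delta/\beta}$, and let $A_W=DG_W(0)$.

On the $\lambda$-eigenspace, $A_W$ is a scalar whose modulus is within a constant factor of $\rho(\lambda)^M$. The constant is independent of $M$ and $W$. So we can fix $M$ such that $(M+1)(r/r')^M<1$ and, for all admissible $W$,
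\[
\|A_Wv\|\ge4r'^M\|v\|\ \text{ on }V,\qquad\|A_Wv\|\le r'^M\|v\|\ \text{ on }V^\perp .
\]
Write $v=v^++v^-\in V\oplus V^\perp$ and $|v|=\max\{\|v^+\|,\|v^-\|\}$. On a small closed ball $U$ about $0$,
\[
|G_W(z)-G_W(z')-A_W(z-z')|\le r'^M|z-z'| .
\]
Suppose $z,z'\in U$ and that $v=z-z'$ satisfies $\|v^+\|\ge\|v^-\|$. Then $\tilde v=G_W(z)-G_W(z')$ satisfies
\[
\|\tilde v^+\|\ge3r'^M\|v^+\|,\qquad\|\tilde v^-\|\le2r'^M\|v^+\| .
\]
Thus the cone $\|v^+\|\ge\|v^-\|$ is preserved, and differences in it are expanded by at least $r'^M$.

Fix $K\in\mathbb N$ and admissible words $W_1,\dots,W_k$. Consider the compact set of $z\in U$ whose successive images under $G_{W_1},\dots,G_{W_k}$ lie in $U$, the last having norm at most $Kr^{kM}$. By the cone estimate, this set meets each line parallel to a fixed non-zero vector of $V$ in a set of diameter at most $2K(r/r')^{kM}$. Let $\mathcal E_{K,k}$ be the union of these sets over all choices of the words. By Fubini's theorem,
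\[
\mathrm{Vol}(\mathcal E_{K,k})\le C_UK\big[(M+1)(r/r')^M\big]^k\longrightarrow0\qquad(k\to\infty).
\]
Hence $\bigcup_K\bigcap_k\mathcal E_{K,k}$ is null. By Theorem \ref{Order} and \eqref{Decay}, it contains all sufficiently late points of any run of the given type. This proves the claim.

\medskip
Therefore, for almost every $z_0$, every convergent run from $z_0$ satisfies $\rho_*=\rho(b)\le1$.

1) A negative eigenvalue $\lambda$ would have $\rho(\lambda)>1$.

2) By non-resonance, $\delta<2/(L+\mu)<\delta/\beta\le\delta_0$. Suppose that $\sigma_n$ is eventually a constant $\sigma$. The single active eigenvalue then maximises $|1-\sigma\lambda|$. If $\sigma\le\delta$, it is $\mu$, and \eqref{Window} gives $\mu\ge c\beta/\sigma>(L+\mu)/2$, which is false. If $\sigma\ge\delta/\beta$, it is $L$, and \eqref{Window} gives $\sigma L\le c$, contrary to assumption.

So two rates $\delta'=1/t$ and $\delta'/\beta=1/u$ are used. The function $\rho$ increases strictly on $[t,\infty)$, so $b=L$. Then $\delta'<2/(a+L)\le2/(\mu+L)$. If $\delta'/\beta$ were also below $2/(\mu+L)$, we would have $\rho(\mu)>\rho(L)$. Hence $\delta'=\delta$.

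From $L\ge5\mu$ and $\beta>3/5$ we get
\[
L-\mu\ge\tfrac23(L+\mu)>\tfrac43u>2(t-u).
\]
Thus $a+\mu\le2t-L+\mu<2u$, and in particular $\mu<u$. If $a\ne\mu$, then $|1-\sigma a|<1-\sigma\mu$ for both rates $\sigma$. This would give $\rho(\mu)>\rho(a)=\rho_*$, so $a=\mu$.

Finally, $\mu<u<t<L$, and the weighted AM--GM inequality gives
\[
\rho_*=\rho(L)<\bar\sigma L-1,\qquad\rho_*=\rho(\mu)\le1-\bar\sigma\mu .
\]
If $\mu>0$, we multiply these by $\mu$ and $L$ respectively and add, which gives \eqref{Beat}. If $\mu=0$, then $\rho_*=1$, and the first inequality says $\bar\sigma>2/L$.
\end{proof}

\subsection{Examples attaining the bound}

\begin{proof}[Proof of Theorem \ref{Sharp}]
Here we do not assume $c\beta>1$. Take $f(s_1,s_2)=(as_1^2+bs_2^2)/2$ with $a>0$ small. Let $x_n>0$ be the squared ratio of the first coordinate of $\nabla f(z_n)$ to the second. For $0\le j\le k$, ``step $j$'' means the use of the rate $\sigma=\beta^{k-j}\delta_0$, and we put $y_j=\sigma b=y_0\beta^{-j}$. This rate satisfies \eqref{Armijo} exactly when $x_n\ge\xi_j$, and it multiplies $x_n$ by $B_j$, where
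\[
\xi_j=\frac{y_j-c}{c-\sigma a},\qquad B_j=\Big(\frac{1-\sigma a}{y_j-1}\Big)^2 .
\]
We will check finitely many strict inequalities at $a=0$. They persist when $a>0$ is small and $b$ is slightly changed.

In both cases we will have $1<y_0<c$ and $y_1>2$. Then only steps $0,\dots,k$ are used, $\xi_1>0$, $B_0>1$, and $B_j<1$ for $j\ge1$. Step $0$ occurs infinitely often, since otherwise $x_n\to0$. Non-zero steps also occur infinitely often, since otherwise $x_n\to\infty$. It remains to show that step $k$ occurs infinitely often. This is now clear for $k=1$. So let $k\ge2$, and suppose that step $k$ eventually does not occur.

\medskip
{\it Assumption 2).} Take $y_0=1+\epsilon$. After a step $j\in\{1,\dots,k-1\}$ we have $x_n\ge\xi_jB_j$. These numbers stay bounded away from $0$ as $\epsilon\to0$, while $B_0=\epsilon^{-2}$. For small $\epsilon$ we get $B_0\xi_jB_j>\xi_k$. So a step $0$ that follows such a step $j$ is itself followed by step $k$, a contradiction.

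\medskip
{\it Assumption 1).} Here $1+\beta^{k+2}<2\beta\le1+\beta^{k+1}$. Take $y_0=1+\beta^k$, which also serves for $k=1$. Since $c<2$,
\[
h_k(y_0)<\beta^{k-1}(2\beta-1-\beta^{k+1})\le0 .
\]
Hence $B_0\xi_1/\xi_k=F_k(y_0)>1$. To reach a contradiction, it is enough to show that $x_n$ accumulates at $\xi_1$ from below.

If $k=2$, only steps $0$ and $1$ remain. Then $\log x_n$ eventually stays in $[\log(\xi_1B_1),\log(\xi_1B_0))$, where it moves by a circle rotation. The orbit is dense if $\log B_0/\log B_1$ is irrational.

If $k\ge3$, then $\beta<0.55$ and $y_2>3$. The number $e=y_1-2$ satisfies $0<e<\beta^{k-1}(1-\beta^2)\le1/4$. We claim that for $c=2$, and hence for small $\alpha$,
\begin{equation}\label{Three}
\xi_kB_1>\xi_{k-1},\qquad\xi_kB_{k-1}<\xi_2,\qquad\xi_jB_j>\xi_1B_1\quad(2\le j<k).
\end{equation}
The first holds because $\xi_k/\xi_{k-1}>1/\beta>(1+e)^2$. For the second, $\beta>1/2$ gives $\xi_k<y_{k-1}-1$, so $\xi_kB_{k-1}<1/2<\xi_2$. For the third, $2\xi_jB_j=s/(1+s)^2$ with $s=y_j-2$, and $e<1<s<\beta^{1-k}<1/e$.

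Let $J=[\xi_1B_1,\xi_1)$. By \eqref{Three}, a late step $0$ that follows a non-zero step starts in $J$. From $J$, step $0$ leads above $\xi_{k-1}$. Then step $k-1$ leads into $(\xi_1B_1,\xi_2)$, and some number of steps $1$ lead back to $J$. So the return map on $\log J$ is the rotation by $\log(B_0B_{k-1})$ modulo $\log B_1$. Its orbits are dense if $\log(B_0B_{k-1})/\log B_1$ is irrational.

As rational functions of $b$, both $B_0$ and $B_0B_{k-1}$ have a pole at $y_0=1$, where $B_1$ is finite and non-zero. So, for fixed $a$, the required irrationality holds for all but countably many $b$. A small change of $b$ completes the proof.
\end{proof}

\section{Conclusions}

For small $\alpha$ and $\beta>1/2$, the number of learning rates that survive in Backtracking GD is bounded in terms of $\beta$ alone. For $\beta>(\sqrt5-1)/2$ and non-resonant $\delta_0$ it is at most two, and two surviving rates follow the coding of an irrational rotation. This makes the heuristic of \cite{TN} precise. It also shows that the approach to saddle points suggested there succeeds in this range, because so few orders of the learning rates can occur.

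Our results on the order and on saddle points are limited to the range \eqref{Range}. Three questions remain.

{\bf Question 1.} Outside \eqref{Range}, and in particular for $\beta=1/2$, does the number of recurring words of length $M$ in $\{\sigma_n\}$ still grow subexponentially for generic $\delta_0$?

{\bf Question 2.} For each $\beta$, what is the largest $\alpha_0$ for which Theorem \ref{Count} holds?

{\bf Question 3.} Along a manifold of minima the Hessian varies, so resonances cannot all be removed by the choice of $\delta_0$. When is the limit non-resonant for almost every initial point?

\begin{thebibliography}{99}

\bibitem{akaike} H. Akaike, {\it On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method}, Ann. Inst. Statist. Math. 11 (1959), 1--16.

\bibitem{armijo} L. Armijo, {\it Minimization of functions having Lipschitz continuous first partial derivatives}, Pacific J. Math. 16 (1966), 1--3.

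\bibitem{BBMS} P. B\'egout, J. Bolte, T. Mariotti and F. Silva, {\it Gradient extremals, talwegs, valleys, and directional alignment for generic gradient descent}, arXiv:2604.11213.

\bibitem{forsythe} G. E. Forsythe, {\it On the asymptotic directions of the $s$-dimensional optimum gradient method}, Numer. Math. 11 (1968), 57--76.

\bibitem{HPWZ} R. Haycroft, L. Pronzato, H. P. Wynn and A. A. Zhigljavsky, {\it Optimal experimental design and quadratic optimization}, Tatra Mt. Math. Publ. 39 (2008), 115--123.

\bibitem{LSJR} J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, {\it Gradient descent only converges to minimizers}, Conference on Learning Theory, 2016.

\bibitem{MH} M. Morse and G. A. Hedlund, {\it Symbolic dynamics II. Sturmian trajectories}, Amer. J. Math. 62 (1940), 1--42.

\bibitem{MB} A.-A. Mu\c{s}at and N. Boumal, {\it Gradient descent avoids strict saddles with a simple line-search method too}, arXiv:2507.13804.

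\bibitem{MB2} A.-A. Mu\c{s}at and N. Boumal, {\it A non-autonomous center-stable set theorem for saddle avoidance in optimization}, arXiv:2603.02782.

\bibitem{PP} I. Panageas and G. Piliouras, {\it Gradient descent only converges to minimizers: non-isolated critical points and invariant regions}, arXiv:1605.00405.

\bibitem{truong} T. T. Truong, {\it Convergence to minima for the continuous version of Backtracking Gradient Descent}, arXiv:1911.04221.

\bibitem{TN} T. T. Truong and T. H. Nguyen, {\it Backtracking gradient descent method for general $C^1$ functions, with applications to Deep Learning}, arXiv:1808.05160.

\bibitem{TN2} T. T. Truong and T. H. Nguyen, {\it Asymptotic behaviour of learning rates in Armijo's condition}, arXiv:2007.03618.

\bibitem{yu} T. Yu, {\it The essential best and average rate of convergence of the exact line search gradient descent method}, arXiv:2305.09140.

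\end{thebibliography}

\end{document}
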